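\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Main Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator*{\argmin}{argmin}

\title{Local Acceleration with a Linear Optimization Oracle:\\
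A Combinatorial Burn-in and an Affine-Invariant Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Locally Accelerated Conditional Gradients minimizes an $L$-smooth, $\mu$-strongly convex function over a polytope in $K_0+O(\sqrt{L/\mu}\log(1/\epsilon))$ iterations. Its burn-in $K_0$ depends on the pyramidal width and on the position of the minimizer, and is unbounded even on rectangles. We improve both terms in the oracle model. The burn-in becomes a polynomial in the size of any mixed-binary linear formulation of the polytope, regardless of its real coefficients. The ratio $L/\mu$ becomes the condition number of the objective in the best Euclidean norm. Our method is deterministic and is given neither the formulation, nor the norm, nor any parameter of the objective. It evaluates gradients only at feasible points, needs no complementarity assumption, and eventually stops calling the linear optimization oracle. The bounds count oracle calls; the computation between calls is not polynomial.
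\end{abstract}

\section{Introduction}

Over many polytopes, including those of flows and matchings, it is far easier to minimize a linear function than to project. Conditional gradient (CG) methods~\cite{FW} exploit this by accessing the feasible set $\X\subseteq\R^n$ through a linear optimization (LO) oracle and the objective $f$ through a first-order (FO) oracle. The price is that their global linear rates must deteriorate with the dimension~\cite{Jaggi,Lan}.

Diakonikolas, Carderera, and Pokutta~\cite{LaCG} showed that this price need only be paid during an initial phase. Let $f$ be $L$-smooth and $\mu$-strongly convex, with minimizer $x^*$ over $\X$, and write $\kappa=L/\mu$ and $\Delta=f(x_0)-f(x^*)$. Their \emph{Locally Accelerated Conditional Gradients} method (LaCG) reaches error $\epsilon$ within
\begin{equation}\label{eq:lacg}
K_0+O\Big(\sqrt\kappa\log\kappa+\sqrt{\kappa}\log\frac{Lr_0^2}{\epsilon}\Big)
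\quad\text{iterations, where}\quad
K_0=8\kappa\Big(\frac D\delta\Big)^2\log\frac{2\Delta}{\mu r_0^2}.
\end{equation}
Here $D$ and $\delta$ are the diameter and the pyramidal width~\cite{LJ} of $\X$. The critical radius $r_0$ is such that any convex hull of vertices that comes within $r_0$ of $x^*$ contains $x^*$.

The quantities $\kappa$, $D/\delta$, and $1/r_0$ can all blow up while the size of the problem stays fixed. This leads to the question:
\begin{center}
\emph{Can the wait for dimension-independent acceleration be bounded by the size of the problem alone?}
\end{center}
We show that it can, and that the subsequent rate need not depend on the choice of coordinates.

\subsection{Limits to Shortening the Burn-in}

The burn-in in~\eqref{eq:lacg} is unbounded on very simple instances. The rectangle $[0,1]\times[0,t]$ has $D/\delta\ge1/t$. On the unit square, $r_0\to0$ as $x^*$ approaches a diagonal from outside it.

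Some dependence on $\X$ has to remain. When $\|x\|^2$ is minimized over the probability simplex, a convex combination of $k$ vertices has error at least $1/k-1/n$~\cite{Jaggi}. Moreover, the dimension alone cannot bound the total number of LO calls. The following statement, proved in Appendix~\ref{app:lower}, uses the formulation size defined in Section~\ref{sec:form}.

\begin{proposition}\label{prop:lower}
Let $n=2$ and $f(x)=\frac12\|x\|^2$. Suppose that a deterministic method has feasible iterates converging to $x^*$ on every polygon with a formulation of size $m$. Then it makes $\Omega(m^2)$ LO calls on one of these polygons.
\end{proposition}

\subsection{Contributions and Related Work}

Let $m$ be the size of a mixed-binary linear formulation of $\X$, and let $\kappa_*$ be the condition number of $f$ in an arbitrary Euclidean norm. Without knowing either, our method reaches error $\epsilon$ after
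\[
O\Big(n^4m^4\log m+\sqrt{\kappa_*}\,\log\frac{2\Delta}{\epsilon}\Big)
\]
calls to the two oracles together (Theorem~\ref{thm:main}).

\paragraph{A combinatorial burn-in.}
The first term involves no pyramidal width, critical radius, complementarity gap, or bit length, and no property of $f$. By comparison, the parameter-free version of LaCG~\cite{PF} assumes strict complementarity and loses a factor $\log\kappa$ in the rate. Its burn-in still depends on $\kappa(D/\delta)^2$ and on gaps that can be arbitrarily small. Conditional gradient sliding~\cite{CGS} and the accelerated methods of Garber~\cite{Garber} have optimal gradient counts in their settings, but their LO counts are polynomial in $1/\epsilon$. Halbey, Welzel, and Pokutta~\cite{HWP} avoid polytope condition numbers altogether. For $G$-Lipschitz objectives, they use $O(n^2\log(2n)\log(2nDG/\epsilon))$ LO calls and $O(n\log(2nDG/\epsilon))$ FO calls, so the dimension multiplies $\log(1/\epsilon)$. Accuracy-independent bounds for linear programs in the oracle model depend on bit lengths~\cite{GLS} or on a geometric condition number~\cite{DVZ}.

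\paragraph{An affine-invariant rate.}
One can always take $\kappa_*=L/\mu$, but a much smaller value may be valid. For every strongly convex quadratic, for example, $\kappa_*=1$. Since the Euclidean condition number does not enter even logarithmically, we also obtain an accelerated linear rate with no Hoffman constant for objectives $g(Mx)+\ip{c,x}$ that are not strongly convex (Corollary~\ref{cor:hoffman}). When $L$, $\mu$, and $m$ are known, a variant needs only $O(\sqrt{L/\mu}\log(2\Delta/\epsilon))$ gradients, with no burn-in, and polynomially many LO calls in its whole run (Corollary~\ref{cor:global}).

\paragraph{Techniques.}
From~\cite{LaCG} we take the idea of accelerating over the convex hull of known vertices. We add three searches, each of which can go wrong only a bounded number of times.

The first looks for a good norm by cutting planes in the space of matrices. Kunstner et al.~\cite{Kunstner} used this idea for diagonal preconditioners; see also~\cite{Gao}.

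The second predicts the vertices of $\X$ by a weighted version of the halving algorithm~\cite{Littlestone}. Jabbari et al.~\cite{Jabbari} applied halving to unknown linear programs, with a bound proportional to the bit precision. We handle real data by using algebraic varieties as hypotheses.

The third looks for a few vertices and valid inequalities that approximate the optimality gap up to a multiplicative factor, \emph{at all accuracies at once}. This is what makes the burn-in additive. It uses nets in the manner of Clarkson~\cite{Clarkson} and Meiser~\cite{Meiser}.

\section{Preliminaries}

Let $\X\subseteq\R^n$ be a polytope and let $f$ be continuously differentiable near $\X$. We are given $x_0\in\X$. The FO oracle returns $f(x)$ and $\nabla f(x)$ for $x\in\X$. The LO oracle returns a vertex of $\X$ minimizing a given linear function, with arbitrary tie-breaking. As in~\cite{HWP}, we count oracle calls and allow exact computation between them.

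Write $\|x\|_H^2=\ip{x,Hx}$. We say that $(H,q)$, with $H\succ0$ and $q\ge1$, is \emph{valid for the pair} $(x,y)$ if
\begin{equation}\label{eq:valid}
\tfrac12\|x-y\|_H^2\le f(x)-f(y)-\ip{\nabla f(y),x-y}\le\tfrac q2\|x-y\|_H^2 .
\end{equation}
We assume that some unknown $(H_*,\kappa_*)$ is valid for all pairs in $\X$. The setting of~\cite{LaCG} is $(H_*,\kappa_*)=(\mu I,L/\mu)$. We write $f_Q=\min_Qf$. At any time, $\cS$ consists of $x_0$ and all LO answers so far, and $\cC=\co(\cS)\subseteq\X$.

\subsection{Formulations}\label{sec:form}

A \emph{formulation of size} $m\ge\max\{n,2\}$ consists of $A\in\R^{m\times m}$, $b\in\R^m$, $P\in\R^{n\times m}$, and $J\subseteq[m]$ such that
\[
\X=\co\{Pz:\ Az=b,\ z\ge0,\ z_j\in\{0,1\}\text{ for }j\in J\}.
\]
Padding with zeros gives a formulation of any larger size. A polytope with $k$ vertices, or with a description or linear extension having $k$ inequalities, has a formulation of size $O(n+k)$. Binary variables give formulations of polynomial size for the matching, cut, and traveling salesman polytopes, and for their images under real linear maps.

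We may assume that $\cC$ is full-dimensional, at the cost of $2n$ LO calls. To arrange this, repeatedly choose $c\ne0$ orthogonal to the directions of $\aff\cS$ and to all recorded vectors, and query $\pm c$. Either $\aff\cS$ grows, or $\ip{c,\cdot}$ is constant on $\X$ and we record $c$. After at most $n$ rounds, $\aff\cS=\aff\X$. Then pass to a coordinate projection that is bijective on $\aff\X$. This preserves $m$ and $\kappa_*$, does not increase $n$, and allows both oracles to be simulated. We exclude the trivial case in which $\X$ is a point.

For full-dimensional $\X$ and $x,y\in\X$, we have
\begin{equation}\label{eq:mono}
\ip{\nabla f(x)-\nabla f(y),x-y}\ge\|x-y\|_{H_*}^2,\qquad
\|\nabla f(x)-\nabla f(y)\|_{H_*^{-1}}\le\kappa_*\|x-y\|_{H_*}.
\end{equation}
The first inequality is the sum of two instances of~\eqref{eq:valid}. The second holds in the interior because mollifications of $f$ have Hessians between $H_*$ and $\kappa_*H_*$, and it extends to $\X$ by continuity.

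\subsection{Classical Tools}

\begin{fact}[Centroids; {\cite{Grunbaum}, \cite[Section 2.1]{Bubeck}}]\label{fact:cog}
A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e\le e^{-1/3}$ of its volume. On a known compact convex set $\cB\subseteq\X$, the center of gravity method, run in $\aff\cB$ with $t$ FO calls, finds $u\in\cB$ with $f(u)-f_\cB\le e^{-t/(3n)}(\max_\cB f-f_\cB)$.
\end{fact}

\begin{fact}[Sign patterns; \cite{Warren,GJ}]\label{fact:signs}
A list of $s\ge1$ real polynomials of degree at most $d\ge1$ in $p$ variables takes at most $(22ds)^p$ sign vectors in $\{-,0,+\}^s$.
\end{fact}

\begin{fact}[B\'ezout's inequality; \cite{Heintz}]\label{fact:bezout}
Let $Z\subseteq\mathbb C^p$ be an irreducible variety, and let $r$ be a polynomial of degree at most $d$ that does not vanish identically on $Z$. The irreducible components of $Z\cap\{r=0\}$ have dimension less than $\dim Z$, and their degrees sum to at most $d\deg Z$.
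\end{fact}

\begin{fact}[Nets; \cite{HW,BEHW}]\label{fact:net}
For a set system of VC dimension at most $d\ge1$ on a finite ground set, some $O(d)$ elements meet every set that contains more than half of the ground set.
\end{fact}

\begin{fact}[Kirszbraun's theorem; \cite{Kirszbraun}]\label{fact:kirsz}
A Lipschitz map from a subset of Euclidean $\R^n$ to $\R^n$ extends to all of $\R^n$ with the same Lipschitz constant.
\end{fact}

\section{The Framework}\label{sec:frame}

Section~\ref{sec:warm} shows how to make accelerated progress over the known set $\cC$ without knowing $H_*$. Section~\ref{sec:full} shows how to grow $\cC$ so that, with few exceptions, progress over $\cC$ is also progress over $\X$. The lemmas are proved in Appendix~\ref{app:proofs}.

\subsection{Warm-up: Minimizing over the Known Vertices}\label{sec:warm}

One pass of conjugate directions gives a crude approximation of $H_*$. It suffices because only the logarithm of its quality will matter.

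\begin{lemma}[Initial coordinates]\label{lem:coord}
With $n+1$ FO calls in $\cC$, one can find a linear change of coordinates after which
\[
\beta^{-1}I\preceq H_*\preceq\kappa_*H_*\preceq\beta I,\qquad\text{where }\beta=(2n\kappa_*)^{2n}.
\]
\end{lemma}

We use these coordinates from now on. The method keeps a guess $\rho$ for the unknown $\beta$, always at least $\rho_0=(2n^3)^{2n}\ge4$. Note that $\rho_0\ge\beta$ if $\kappa_*\le n^2$. For a nonempty closed convex set $Q$, define the gap
\[
G_Q(x,g)=\max_{w\in Q}\Big\{\ip{g,x-w}-\frac1{2\rho}\|x-w\|^2\Big\},\qquad G_Q(x)=G_Q(x,\nabla f(x)).
\]
It can only increase when $Q$ is enlarged.

\begin{lemma}[Gap versus error]\label{lem:gap}
If $x\in Q\subseteq\X$, then
$\min\{1,\rho/\beta\}\,(f(x)-f_Q)\le G_Q(x)\le\rho\beta\,(f(x)-f_Q)$.
\end{lemma}

Given $x\in\cC$, call $y\in\cC$ \emph{acceptable} if $f(y)\le f(x)$ and $G_\cC(y)\le\rho^{-5}G_\cC(x)$. Checking this takes no LO call. We look for such a point with a standard form of Nesterov's method that has feasible iterates (compare~\cite{Nesterov,CDO,LaCG}). For a guess $(H,q)$ and $\theta=q^{-1/2}$, it starts at $w=x$ and repeats the step $(x,w)\mapsto(x^+,w^+)$ given by
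\begin{equation}\label{eq:agd}
\begin{gathered}
y=\frac{x+\theta w}{1+\theta},\qquad z=(1-\theta)w+\theta y,\\
w^+=\argmin_{v\in\cC}\Big\{\theta\ip{\nabla f(y),v}+\tfrac12\|v-z\|_H^2\Big\},\qquad x^+=(1-\theta)x+\theta w^+ .
\end{gathered}
\end{equation}
If this fails, Algorithm~\ref{alg:reduce} falls back on a slower method and uses its output to refute the guess. The number $q$ and a convex body $\cH$ of symmetric matrices persist between calls. Initially, $q=4$ and $\cH=\cH_0=\{H:(4\rho_0)^{-1}I\preceq H\preceq\rho_0I\}$.

\begin{algorithm}[ht]
\caption{$\mathrm{Reduce}(\cC,x,\rho)$}\label{alg:reduce}
\begin{algorithmic}[1]
\If{$q\le16n^2$}
\State Let $H$ be the centroid of $\cH$
\State Run $\lceil11\sqrt q\log\rho\rceil$ steps of~\eqref{eq:agd} from $x$, querying every $y$ and $x^+$\label{ln:agd}
\State If the last iterate $\hat x$ is acceptable, \Return $\hat x$\label{ln:fast}
\EndIf
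\State Let $\cB=\{w\in\cC:\ip{\nabla f(x),x-w}\ge\frac1{2\rho}\|x-w\|^2\}$
\State Let $u$ be the best point of $\lceil39n\log\rho\rceil$ center of gravity steps on $\cB$
\If{line~\ref{ln:agd} was run and $(H,q)$ is invalid for a pair of points queried in this call}
\State Let $s$ be the difference of the two points
\State Keep the $H'\in\cH$ with $\|s\|_{H'}\le\|s\|_H$ if the lower bound in~\eqref{eq:valid} fails, and those with $\|s\|_{H'}\ge\|s\|_H$ otherwise
\State If $\lceil10n^2\log\rho_0\rceil$ such cuts have been made with this $q$, set $q\gets4q$ and $\cH\gets\cH_0$
\EndIf
\State\Return $u$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Acceleration in an unknown norm]\label{lem:reduce}
Consider any sequence of calls to $\mathrm{Reduce}$ with $x\in\cC\subseteq\X$ and $\rho\ge\rho_0$.
\begin{enumerate}
\item[(a)] A call with $\rho\ge\beta$ returns an acceptable point.
\item[(b)] Every call makes $O(n\log\rho)$ FO calls. All but $O(n^3\log^2(2n))$ of them make only $O(\min\{n,\sqrt{\kappa_*}\}\log\rho)$ FO calls.
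\end{enumerate}
\end{lemma}

\subsection{Minimizing over the Whole Polytope}\label{sec:full}

A \emph{forecast} is a finite set $\cV\subseteq\R^n$ containing $\cS$. It may contain infeasible points and may miss vertices of $\X$. An LO call with query $c$ and answer $v$ is a \emph{mistake} if $v\notin\argmin_{w\in\cV}\ip{c,w}$.

\begin{lemma}[Forecasting vertices]\label{lem:learn}
Without knowing $m$, one can maintain a forecast of cardinality $2^{O(m)}$ that changes only after mistakes, such that every sequence of LO calls contains $O(m^3)$ mistakes.
\end{lemma}

A forecast is too large to be verified, so we verify small pieces of it. Let $\Y=\co(\cV)$, a full-dimensional polytope, and order its vertices. For each nonempty face $F$, let $v_F$ be its first vertex, and fix $c_F$ with $\argmin_\Y\ip{c_F,\cdot}=F$. A \emph{flag} $\Phi$ is a chain of faces $F_0\subset\dots\subset F_n=\Y$ with $\dim F_i=i$. It defines
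\[
T_\Phi=\co\{v_{F_0},\dots,v_{F_n}\},\qquad
O_\Phi=\{w\in\R^n:\ip{c_{F_i},w-v_{F_i}}\ge0\text{ for }0\le i<n\}.
\]
The set $T_\Phi$ is a simplex, as in a pulling triangulation, because $v_{F_i}$ either equals $v_{F_{i-1}}$ or lies outside $\aff F_{i-1}$. A flag is determined by $F_0$ and one vertex from each $F_i\setminus F_{i-1}$. Hence there are at most $|\cV|^{n+1}=2^{O(nm)}$ flags.

To \emph{test} $\Phi$, we query $c_{\{v_{F_i}\}}$ for $i\le n$ and $c_{F_i}$ for $i<n$. If none of these $2n+1$ calls is a mistake, then the first group returns the points $v_{F_i}$, and the second shows that the inequalities of $O_\Phi$ hold on $\X$. In that case,
\begin{equation}\label{eq:sandwich}
T_\Phi\subseteq\cC\subseteq\X\subseteq O_\Phi .
\end{equation}
We say that $\Phi$ \emph{fits} $(x,g)$ if $G_{O_\Phi}(x,g)\le\rho^4G_{T_\Phi}(x,g)$. The next lemma shows that a single flag fits at every scale, even when the forecast is wrong.

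\begin{lemma}[One flag suffices]\label{lem:flag}
\leavevmode
\begin{enumerate}
\item[(a)] If $u$ minimizes $\ip{h,\cdot}$ over $\Y$, then there is a flag $\Phi$ such that $u\in T_\Phi$ and $u$ minimizes $\ip{h,\cdot}$ over $O_\Phi$.
\item[(b)] If $\rho\ge\beta$, then there is a flag that fits $(x,\nabla f(x))$ for all $x\in\X\cap\Y$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Nets of flags]\label{lem:net}
Fix $\Y$ and $\rho$. Every nonempty set $\cA$ of flags has a subset $\cN$ of size $O(n^2)$, called a \emph{net}, with the following property: if no member of $\cN$ fits $(x,g)\in\R^{2n}$, then at most half of the members of $\cA$ do.
\end{lemma}

Algorithm~\ref{alg:main} combines these pieces. To \emph{reset} means to let $\cA$ be the set of all flags of the current $\Y$ and to let $\cN=\emptyset$. Every LO call updates $\cS$ and $\cC$, and every mistake updates the forecast.

\begin{algorithm}[ht]
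\caption{Local acceleration with tested flags}\label{alg:main}
\begin{algorithmic}[1]
\State Make $\cC$ full-dimensional and change coordinates by Lemma~\ref{lem:coord}
\State Start the forecast of Lemma~\ref{lem:learn}; set $x\gets x_0$ and $\rho\gets\rho_0$; reset
\Loop\Comment{One phase}
\State $y\gets\mathrm{Reduce}(\cC,x,\rho)$
\If{$y$ is not acceptable}
\State $\rho\gets\rho^2$; reset
\Else
\State $x\gets y$
\If{no flag in $\cN$ fits $(y,\nabla f(y))$}
\State Remove from $\cA$ all flags that do not fit $(y,\nabla f(y))$
\If{$\cA=\emptyset$}
\State $\rho\gets\rho^2$; reset
\Else
\State Let $\cN$ be a net of $\cA$
\State Test the flags in $\cN$; at the first mistake, stop testing and reset
\EndIf
\EndIf
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\X\subseteq\R^n$ be a polytope with a formulation of size $m$, and let $(H_*,\kappa_*)$ satisfy~\eqref{eq:valid} on $\X$. Algorithm~\ref{alg:main} is given only $x_0$ and the two oracles, and queries $f$ only at convex combinations of $x_0$ and LO answers. The following hold with absolute constants.
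\begin{enumerate}
\item[(i)] For every $\epsilon\in(0,\Delta]$, the iterate satisfies $f(x)-f(x^*)\le\epsilon$ after
\[
O\Big(n^4m^4\log m+\sqrt{\kappa_*}\,\log\frac{2\Delta}\epsilon\Big)
\]
FO and LO calls in total.
\item[(ii)] The entire infinite run makes $O\big(n^4m\,(m^3+\log\log(4\kappa_*))\big)$ LO calls. After the last of them, $x^*\in\cC$.
\end{enumerate}
\end{theorem}

\begin{proof}
For later use, we allow any initial value $\rho_1\ge\rho_0$ of $\rho$. Let $\nu$ be the number of times $\rho$ is squared, and put
\[
\ell=\log\max\{\rho_1,\beta^2\},\qquad R=nm(m^3+\nu).
\]
All iterates lie in $\cC\subseteq\X\cap\Y$. By Lemmas~\ref{lem:reduce}(a) and~\ref{lem:flag}(b), $\rho$ is therefore squared only while $\rho<\beta$. So $\nu$ is finite, and $\log\rho\le\ell$ throughout. Call a phase \emph{quiet} if $y$ is acceptable and some flag in the set $\cN$ held at the start of the phase fits $(y,\nabla f(y))$.

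\emph{Few phases are not quiet.} There are $O(m^3+\nu)$ resets, and between two resets $\Y$ and $\rho$ are fixed. Consider the non-quiet phases in such a period. By Lemma~\ref{lem:net}, each of them except the first and the last at least halves $\cA$, and it leaves $\cA$ nonempty. Since $|\cA|\le2^{O(nm)}$, the period has $O(nm)$ such phases. Hence the whole run has $O(R)$ non-quiet phases. Each makes $O(n^3)$ LO calls and quiet phases make none, so
\begin{equation}\label{eq:LO}
\#\mathrm{LO}=O(n^3R).
\end{equation}

\emph{Quiet phases make progress.} At the start of a phase, every flag in $\cN$ has been tested without a mistake. If the phase is quiet, moves from $x$ to $y$, and has a fitting flag $\Phi$, then~\eqref{eq:sandwich} gives
\[
G_\X(y)\le G_{O_\Phi}(y)\le\rho^4G_{T_\Phi}(y)\le\rho^4G_\cC(y)\le\rho^{-1}G_\cC(x)\le\rho^{-1}G_\X(x).
\]
During a streak of $s$ consecutive quiet phases, $\rho$ is constant. By Lemma~\ref{lem:gap}, the errors $\eta$ and $\eta'$ before and after the streak satisfy $\eta'\le\rho^{-s}\rho\beta^2\eta$. Thus $s\log\rho\le\log(\eta/\eta')+2\ell$ whenever $\eta'>0$.

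The error never increases, and there are $O(R)$ streaks. Summing over all quiet phases that end with error greater than $\epsilon$, we get
\[
\sum\log\rho\le\log(\Delta/\epsilon)+O(R\ell).
\]
In particular, some phase ends with error at most $\epsilon$.

\emph{Counting FO calls.} We charge $O(n\ell)$ calls to the first such phase, to each non-quiet phase, and to each of the $O(n^3\log^2(2n))=O(R)$ exceptional phases of Lemma~\ref{lem:reduce}(b). Every other phase costs $O(\min\{n,\sqrt{\kappa_*}\}\log\rho)$. Therefore, up to the time error $\epsilon$ is reached,
\begin{equation}\label{eq:FO}
\#\mathrm{FO}=O\big(nR\ell+\min\{n,\sqrt{\kappa_*}\}\log(\Delta/\epsilon)\big).
\end{equation}

Now let $\rho_1=\rho_0$, so that $\ell=O(n\log(2n\kappa_*))$. If $\nu\ge1$, then $2^{\nu-1}<\log\beta/\log\rho_0\le1+\log_2\kappa_*$. Hence $\nu=O(\log\log(4\kappa_*))$, and~\eqref{eq:LO} gives the count in (ii). After the last LO call, the iterates converge to $x^*$ within the fixed closed set $\cC$, so $x^*\in\cC$.

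For (i), it remains to bound $n^3R+nR\ell$. If $\kappa_*\le m^{32}$, then $R=O(nm^4)$ and $\ell=O(n\log m)$, which gives $O(n^4m^4\log m)$. Otherwise, since $n\le m$, it is $O(m^8\log^2\kappa_*)=O(\kappa_*^{1/4}\log^2\kappa_*)=O(\sqrt{\kappa_*})$, which the second term in (i) absorbs.
\end{proof}

\begin{corollary}[Beyond strong convexity]\label{cor:hoffman}
Let $f(x)=g(Mx)+\ip{c,x}$, where $g$ is $L_g$-smooth and $\mu_g$-strongly convex, $M$ is any matrix, and the decomposition is unknown. Given $\epsilon\in(0,\Delta]$ and a bound $D$ on the diameter of $\X$, error $\epsilon$ can be reached with $O(n^4m^4\log m+\sqrt{L_g/\mu_g}\log(2\Delta/\epsilon))$ oracle calls.
\end{corollary}

\begin{proof}
In the original coordinates, add $\frac{\epsilon}{2D^2}\|x-x_0\|^2$ to $f$. This changes values by at most $\epsilon/2$ and does not increase the initial error. The pair $(\mu_gM^\top M+\epsilon D^{-2}I,\,L_g/\mu_g)$ is valid for the sum. Apply Theorem~\ref{thm:main} with accuracy $\epsilon/2$.
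\end{proof}

\begin{corollary}[No burn-in for gradients]\label{cor:global}
Let $f$ be $L$-smooth and $\mu$-strongly convex, and suppose that $L$, $\mu$, and $m$ are known. There is a method with feasible queries that makes $O(n^4m^4\log m)$ LO calls in its entire run and, for every $\epsilon\in(0,\Delta]$, reaches error $\epsilon$ within $O(\sqrt{L/\mu}\log(2\Delta/\epsilon))$ FO calls.
\end{corollary}

The proof is in Appendix~\ref{app:full}.

\begin{remark}[Comparison with LaCG]
On well-conditioned instances, or when $\X$ has no small formulation, the bound~\eqref{eq:lacg} can be smaller than ours. Alternating oracle calls between LaCG and Algorithm~\ref{alg:main} attains the better of the two guarantees, up to a factor of two.
\end{remark}

\section{Discussion}

Dimension-independent acceleration with an LO oracle can begin after a number of calls that depends only on the size of a formulation, and it can then proceed at the rate of the best fixed preconditioner. Thus, for polytopes of bounded formulation size, the pyramidal width and the critical radius are not information-theoretic obstacles.

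The method is not practical as stated, and we report no experiments. Forecasts and sets of flags are exponentially large, and we use exact centroids and irreducible decompositions. We do not know whether similar oracle bounds can be achieved with polynomial work between calls. The exponents are also open: in the plane, the number of LO calls needed for an entire run lies between $\Omega(m^2)$ and $O(m^4)$ when $\kappa_*$ is bounded.

\appendix

\section{Lower Bound in the Plane}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
The convex hull of any $k^2$ points $v_{ij}\in\R^2$ has a formulation of size $O(k)$. To see this, take $\xi,\zeta\in\{0,1\}^k$, each summing to one, and require $\|x-\sum_i\xi_iv_{ij}\|_\infty\le D(1-\zeta_j)$ for all $j$. Then add slack variables and split $x$ into positive and negative parts. It therefore suffices to force $N-3$ calls on polygons with at most $N$ vertices.

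The adversary starts with a triangle that contains $x_0$. It maintains a polygon consistent with its answers, with two properties. First, the origin lies outside, and its nearest point $u$ is in the relative interior of an edge $[a,b]$. Second, no past nonzero query is minimized on all of $[a,b]$.

To \emph{bend} the polygon, fix $u'$ strictly between $u$ and $b$, and add the vertex $w=u'-tu$ for a small $t>0$. Every past nonzero query is strictly suboptimal at $u'$, and hence at $w$. The old vertices remain vertices, so all past answers stay valid. For small $t$, the new nearest point lies in the relative interior of $[a,w]$, so both properties persist. The optimal value strictly decreases because $\ip{u,w-u}=-t\|u\|^2<0$.

If a new nonzero query is minimized on all of $[a,b]$, the adversary bends and returns the unique minimizer $w$. Otherwise, it returns any minimizing vertex. If the method makes an $(N-3)$rd call, we are done. If not, the final polygon has at most $N-1$ vertices, and one further bend gives a second consistent polygon with a smaller optimal value. The iterates are the same on both polygons and lie in the first, so they do not converge to the minimizer over the second.
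\end{proof}

\section{Omitted Proofs from Section~\ref{sec:frame}}\label{app:proofs}

\subsection{Proofs for the Warm-up}

\begin{proof}[Proof of Lemma~\ref{lem:coord}]
Fix $z$ in the interior of $\cC$. For $i=1,\dots,n$, choose $s_i\ne0$ with $z+s_i\in\cC$ and $\ip{y_j,s_i}=0$ for all $j<i$, and put $y_i=\nabla f(z+s_i)-\nabla f(z)$. Multiply $s_i$ and $y_i$ by a common positive factor so that $\ip{y_i,s_i}=1$. By~\eqref{eq:mono}, $\|s_i\|_{H_*}\le1$ and $\|y_i\|_{H_*^{-1}}\le\kappa_*$.

Let $S$ and $W$ have columns $H_*^{1/2}s_i$ and $H_*^{-1/2}y_i$. Then $\|S\|\le\sqrt n$ and $\|W\|\le\sqrt n\,\kappa_*$. Moreover, $W^\top S=I-E$, where $E$ is strictly triangular with entries of absolute value at most $\kappa_*$. Hence $S^{-1}=\sum_{j<n}E^jW^\top$, and
\[
\|S^{-1}\|\le n(n\kappa_*)^{n-1}\sqrt n\,\kappa_*\le(2n\kappa_*)^n.
\]
In the basis $s_1,\dots,s_n$, the matrix $H_*$ becomes $S^\top S$, which lies between $\beta^{-1}I$ and $nI$. Finally, $n\kappa_*\le\beta$.
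\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Let $\gamma(t)$ be $G_Q(x)$ with $t$ in place of $\rho$. This function is nondecreasing. For $t'\le t$, replacing $w$ by $x+(t'/t)(w-x)\in Q$ shows that $\gamma(t')\ge(t'/t)\gamma(t)$. By Lemma~\ref{lem:coord} and~\eqref{eq:valid}, $\gamma(1/\beta)\le f(x)-f_Q\le\gamma(\beta)$. The claim follows from $\gamma(\rho)\le\rho\beta\,\gamma(1/\beta)$ and $\gamma(\rho)\ge\min\{1,\rho/\beta\}\gamma(\beta)$.
\end{proof}

We need to know exactly which instances of~\eqref{eq:valid} the usual analysis of acceleration uses.

\begin{lemma}\label{lem:agd}
Let $u\in\cC$. If $(H,q)$ is valid for $(x^+,y)$ and $(u,y)$ in a step of~\eqref{eq:agd}, then
\[
f(x^+)-f(u)+\tfrac12\|w^+-u\|_H^2\le(1-\theta)\big(f(x)-f(u)+\tfrac12\|w-u\|_H^2\big).
\]
\end{lemma}

\begin{proof}
Let $l(v)=f(y)+\ip{\nabla f(y),v-y}$. Substitution gives $x^+-y=\theta(w^+-z)$. Since $q\theta^2=1$ and $l(x)\le f(x)$, validity for $(x^+,y)$ yields
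\[
f(x^+)\le(1-\theta)f(x)+\theta l(w^+)+\tfrac12\|w^+-z\|_H^2.
\]
The optimality of $w^+$, the convexity of $\|u-\cdot\|_H^2$, and validity for $(u,y)$ give
\begin{align*}
\theta l(w^+)+\tfrac12\|w^+-z\|_H^2+\tfrac12\|w^+-u\|_H^2
&\le\theta l(u)+\tfrac12\|u-z\|_H^2\\
&\le\theta\big(l(u)+\tfrac12\|u-y\|_H^2\big)+\tfrac{1-\theta}2\|u-w\|_H^2\\
&\le\theta f(u)+\tfrac{1-\theta}2\|u-w\|_H^2 .
\end{align*}
Adding the two displays proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
(a) Let $\rho\ge\beta$ and $\eta=f(x)-f_\cC$. Then $f$ is $\rho$-smooth and $\rho^{-1}$-strongly convex. By Lemma~\ref{lem:gap}, every $y\in\cC$ with $f(y)-f_\cC\le\rho^{-7}\eta$ is acceptable.

By strong convexity, $\cB$ contains the minimizer of $f$ over $\cC$. For $w\in\cB$, using the midpoint of $x$ and $w$ in the definition of $G_\cC(x)$ gives
\[
\frac1{8\rho}\|x-w\|^2\le G_\cC(x)\le\rho^2\eta.
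\]
Since $\ip{\nabla f(x),w-x}\le0$, smoothness gives $f(w)\le f(x)+4\rho^4\eta$. Thus $\max_\cB f-f_\cB\le5\rho^4\eta$. By Fact~\ref{fact:cog} and $\rho\ge4$,
\begin{equation}\label{eq:u}
f(u)-f_\cC\le5\rho^{-9}\eta\le\tfrac12\rho^{-7}\eta ,
\end{equation}
so $u$ is acceptable.

(b) The first claim holds because line~\ref{ln:agd} is run only when $q\le16n^2$. It implies the second claim if $\kappa_*>n^2$. So assume that $\kappa_*\le n^2$, in which case $\rho\ge\rho_0\ge\beta$ in every call.

We first bound $q$. If $q\ge4\kappa_*$, then $(H',q)$ is valid for all pairs whenever $\frac14H_*\preceq H'\preceq H_*$, so no cut removes such an $H'$. These matrices lie in $\cH_0$ and include the operator norm ball of radius $1/(4\rho_0)$ around $H_*/2$. Since $\cH_0$ lies in a ball of radius $\rho_0$, they occupy at least a fraction $(4\rho_0^2)^{-n^2}\ge\rho_0^{-3n^2}$ of its volume. By Fact~\ref{fact:cog}, $\lceil10n^2\log\rho_0\rceil$ cuts would leave a smaller fraction. So $q$ is increased only when $q<4\kappa_*$, and $q\le16\kappa_*\le16n^2$ at all times. In particular, line~\ref{ln:agd} is always run, and the total number of cuts is $O(\log(2n)\cdot n^2\log\rho_0)=O(n^3\log^2(2n))$.

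It remains to show that every call that does not return in line~\ref{ln:fast} makes a cut. Suppose that $(H,q)$ is valid for all pairs queried in such a call. Both $x$ and $u$ are within $\sqrt{2\rho\eta}$ of the minimizer over $\cC$, and $H\preceq\rho I$. Hence $\frac12\|x-u\|_H^2\le4\rho^2\eta$. Applying Lemma~\ref{lem:agd} to every step gives
\[
f(\hat x)-f(u)\le\rho^{-11}(\eta+4\rho^2\eta)\le\tfrac12\rho^{-7}\eta .
\]
Together with~\eqref{eq:u}, this shows that $\hat x$ was acceptable, a contradiction.
\end{proof}

\subsection{Proofs for Minimizing over the Whole Polytope}\label{app:full}

\begin{proof}[Proof of Lemma~\ref{lem:learn}]
Assume first that $m$ is known.

\emph{Labels.} Collect $A,b,P$ into a vector $a\in\R^p$, where $p\le3m^2$. A \emph{label} is a triple $\lambda=(B,I,U)$ of subsets of $[m]$ with $B\cap U=\emptyset$ and $|I|=|B|$. There are at most $N=6^m$ labels. Let $d_\lambda(a)=\det A_{I,B}$, with the empty determinant equal to one. When $d_\lambda(a)\ne0$, define $z=z_\lambda(a)$ by
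\[
z_U=\mathbf 1,\qquad z_B=A_{I,B}^{-1}(b-A\mathbf 1_U)_I,\qquad z_j=0\text{ for all other }j.
\]
By Cramer's rule, the entries of $d_\lambda z_\lambda$ and of $r_\lambda=d_\lambda Pz_\lambda$ are polynomials in $a$ of degree at most $m+1$.

Call $\lambda$ \emph{feasible} for $(a,J)$ if $U\subseteq J$, $B\cap J=\emptyset$, $d_\lambda(a)\ne0$, $Az_\lambda=b$, and $z_\lambda\ge0$. Given $J$, this is decided by the signs of $2m+1$ polynomials of degree at most $m+1$. Let $\Sigma$ be the collection of all sets of labels that arise as the set of feasible labels of some $(a,J)$. By Fact~\ref{fact:signs},
\[
|\Sigma|\le2^m\big(22(m+1)(2m+1)N\big)^p=2^{O(m^3)}.
\]

Fix a formulation $(a^*,J)$ of $\X$, with set of feasible labels $\sigma^*$. For $\lambda\in\sigma^*$, the point $r_\lambda(a^*)/d_\lambda(a^*)$ lies in $\X$. Conversely, every vertex $v$ has this form. Indeed, $v=Pz$ for some feasible $z$, since $v$ is extreme. Fixing the binary coordinates of $z$ leaves a pointed polyhedron that $P$ maps into $\X$. The preimage of $v$ in it is a nonempty face, so it contains a basic feasible solution, which equals $z_\lambda(a^*)$ for some $\lambda\in\sigma^*$. In particular, $|\cS|\le N+1$.

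\emph{Hypotheses.} A \emph{hypothesis} is a pair $(\sigma,Z)$, where $\sigma\in\Sigma$ and $Z\subseteq\mathbb C^p$ is a nonempty irreducible variety. Its \emph{weight} is the positive integer $\Lambda^{\dim Z}\deg Z$, where $\Lambda=2(m+1)N$. It \emph{predicts} $v\in\R^n$ if, for some $\lambda\in\sigma$,
\[
d_\lambda\not\equiv0\text{ on }Z\qquad\text{and}\qquad r_\lambda-d_\lambda v\equiv0\text{ on }Z.
\]
Each label accounts for at most one $v$, so a hypothesis predicts at most $N$ points. It is \emph{correct} if $\sigma=\sigma^*$ and $a^*\in Z$. Evaluating at $a^*$ shows that a correct hypothesis predicts only points of $\X$.

If $(\sigma,Z)$ does not predict $v$, we can \emph{split} it on $v$. For each $\lambda\in\sigma$ with $d_\lambda\not\equiv0$ on $Z$, choose an entry of $r_\lambda-d_\lambda v$ that does not vanish identically on $Z$, and intersect $Z$ with its zero set. Replace $(\sigma,Z)$ by the pairs $(\sigma,Z')$, where $Z'$ ranges over the irreducible components of each of these intersections. By Fact~\ref{fact:bezout}, their total weight is at most $N(m+1)/\Lambda=1/2$ times the old weight. If $(\sigma,Z)$ is correct and $v$ is a vertex, then some $\lambda\in\sigma$ has $d_\lambda(a^*)\ne0$ and $r_\lambda(a^*)=d_\lambda(a^*)v$. So one of the new hypotheses is correct.

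\emph{The forecast.} We keep a list of hypotheses, with repetitions allowed, starting from all pairs $(\sigma,\mathbb C^p)$. Its initial weight is $|\Sigma|\Lambda^p=2^{O(m^3)}$. Let $\cV$ consist of $\cS$ and all points predicted by at least half of the total weight. By double counting, there are at most $2N$ points of the second kind. An answer that is not a mistake already lies in $\cV$, so it leaves $\cV$ unchanged. After a mistake with query $c$ and answer $v$, we update the list as follows.
\begin{itemize}
\item If $v\notin\cV$, split on $v$ every hypothesis that does not predict it. These carry more than half of the weight, so at most $3/4$ of the total weight remains.
\item If $v\in\cV$, then some $w\in\cV$ has $\ip{c,w}<\ip{c,v}$. Thus $w\notin\X$, and so $w\notin\cS$. Delete all hypotheses that predict $w$. They carry at least half of the weight, and none of them is correct.
\end{itemize}
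A correct hypothesis always survives, so the total weight is at least one. Hence there are $O(m^3)$ mistakes.

\emph{Unknown size.} Run this procedure with a guess $m'$, starting from $\max\{n,2\}$. Whenever the list becomes empty, double $m'$ and start a new list. The decrease in weight does not depend on the guess being right, so each guess accounts for $O(m'^3)$ mistakes. The list never becomes empty once $m'\ge m$. Thus $m'\le2m$, the mistakes total $O(m^3)$, and $|\cV|\le6^m+1+2\cdot6^{2m}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flag}]
(a) Let $F=\argmin_\Y\ip{h,\cdot}$, so that $u\in F$.

First, $u$ is a convex combination of the points $v_{F'}$ over a chain of faces $F'\subseteq F$. This is clear if $u=v_F$. Otherwise, the ray from $v_F$ through $u$ leaves $F$ at a point $u'$ of a proper face of $F$, with $u\in[v_F,u']$. Induction on the dimension applies to $u'$ and that face.

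Second, $h$ is a nonnegative combination of the vectors $c_{F'}$ over a chain of faces with $F\subseteq F'\ne\Y$. If $F=\Y$, then $h=0$. Otherwise, let $t>0$ be the minimum of $\ip{h,v-u}/\ip{c_F,v-u}$ over the vertices $v$ of $\Y$ outside $F$. Then $h-tc_F$ is minimized on a face that strictly contains $F$, and induction on the codimension applies.

Join the two chains and refine the result to a flag $\Phi$. Then $u\in T_\Phi$. Every face $F'$ in the second chain contains $u$, so $\ip{c_{F'},w-u}\ge0$ on $O_\Phi$. Hence $\ip{h,w-u}\ge0$ on $O_\Phi$.

(b) By~\eqref{eq:mono} and Lemma~\ref{lem:coord}, $\nabla f$ is $\rho$-Lipschitz and $\rho^{-1}$-strongly monotone on $\X$. Therefore $\Psi(x)=x-\rho^{-3}\nabla f(x)$ satisfies
\begin{equation}\label{eq:contract}
\|\Psi(x)-\Psi(x')\|^2\le(1-\rho^{-4})\|x-x'\|^2 .
\end{equation}
For the analysis only, extend $\Psi$ to $\R^n$ by Fact~\ref{fact:kirsz}. Its composition with the projection onto $\Y$ is a contraction, so it has a fixed point $u\in\Y$. Put $h=\rho^3(u-\Psi(u))$. By the optimality condition of the projection, $u$ minimizes $\ip{h,\cdot}$ over $\Y$. Let $\Phi$ be the flag given by (a).

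Take $x\in\X\cap\Y$, and put $g=\nabla f(x)$ and $\alpha=\ip{h,x-u}\ge0$. Since $\Psi(x)-\Psi(u)=x-u-\rho^{-3}(g-h)$, expanding~\eqref{eq:contract} gives
\[
\ip{g-h,x-u}\ge\frac1{2\rho}\|x-u\|^2+\frac1{2\rho^3}\|g-h\|^2 .
\]
Choosing $w=u\in T_\Phi$ in the definition of the gap, we obtain
\[
G_{T_\Phi}(x)\ge\alpha+\frac1{2\rho^3}\|g-h\|^2.
\]
For $w\in O_\Phi$, we have $\ip{h,x-w}\le\alpha$, and so
\[
\ip{g,x-w}-\frac1{2\rho}\|x-w\|^2\le\alpha+\ip{g-h,x-w}-\frac1{2\rho}\|x-w\|^2\le\alpha+\frac\rho2\|g-h\|^2 .
\]
Thus $G_{O_\Phi}(x)\le\rho^4G_{T_\Phi}(x)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
By Fact~\ref{fact:net}, it suffices to show that the sets $\{\Phi\in\cA:\Phi\text{ fits }(x,g)\}$, indexed by $(x,g)\in\R^{2n}$, have VC dimension $O(n^2)$.

Fix $\Phi$ and $Q\in\{T_\Phi,O_\Phi\}$. Within its affine hull, $Q$ is defined by at most $n+1$ inequalities, so it has at most $2^{n+1}$ nonempty faces. For such a face $E$, let $w_E$ be the projection of $x-\rho g$ onto $\aff E$, and let
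\[
\gamma_E=\ip{g,x-w_E}-\frac1{2\rho}\|x-w_E\|^2.
\]
Then $w_E$ is affine and $\gamma_E$ is quadratic in $(x,g)$. The maximizer defining $G_Q(x,g)$ is the projection of $x-\rho g$ onto $Q$. It equals $w_E$ for the face $E$ that contains it in its relative interior. Hence $G_Q(x,g)=\max\{\gamma_E:w_E\in Q\}$.

Whether $\Phi$ fits $(x,g)$ is therefore determined by the signs of the constraint slacks at the points $w_E$ and of the differences $\rho^4\gamma_E-\gamma_{E'}$, where $E$ is a face of $T_\Phi$ and $E'$ is a face of $O_\Phi$. These are $2^{O(n)}$ polynomials of degree at most two in $2n$ variables. If $j$ flags are shattered, Fact~\ref{fact:signs} gives $2^j\le(2^{O(n)}j)^{2n}$, and so $j=O(n^2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:global}]
Take $\kappa_*=\kappa=L/\mu$ and $t=\lceil n^3m^4\log(2n\kappa)\rceil$. Start Algorithm~\ref{alg:main} with $\rho_1=\max\{\rho_0,(2n\kappa)^{2n}\}\ge\beta$, so that $\nu=0$. By~\eqref{eq:LO} and~\eqref{eq:FO}, it makes $O(n^4m^4)$ LO calls and reaches error $\epsilon$ within $O(t+\sqrt\kappa\log(\Delta/\epsilon))$ FO calls. If $t\le\sqrt\kappa$, this proves the claim.

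Otherwise, $\log\kappa=O(\log m)$, and so $t=O(n^3m^4\log m)$. In this case, before the change of coordinates of Lemma~\ref{lem:coord}, we run $t$ steps of~\eqref{eq:agd} from $x_0$ with $\X$ in place of $\cC$, using the known valid pair. We then run Algorithm~\ref{alg:main} as above, always reporting the best point seen.

Each of the $t$ steps minimizes a known strongly convex quadratic over $\X$. To do so, find its minimizer $u$ over $\Y$, let $h$ be its gradient at $u$, and test the flag of Lemma~\ref{lem:flag}(a). If there is no mistake, then $u\in\cC$ and $u$ is optimal over $\X$ by~\eqref{eq:sandwich}. If there is one, repeat with the new forecast. Altogether this takes $(2n+1)(t+O(m^3))=O(n^4m^4\log m)$ LO calls.

By Lemma~\ref{lem:agd} with $u=x^*$, the error after $i\le t$ steps is at most $2\Delta e^{-i/\sqrt\kappa}$. If $t\ge\sqrt\kappa\log(2\Delta/\epsilon)$, these steps reach error $\epsilon$ within the claimed number of FO calls. If not, the total $O(t+\sqrt\kappa\log(\Delta/\epsilon))$ is again $O(\sqrt\kappa\log(2\Delta/\epsilon))$.
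\end{proof}

\end{document}
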